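\documentclass[11pt,a4paper,fleqn]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\de}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf A rank identity for complete separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Complete separation is an extreme type of directed dependence in which the conditional
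distributions of a response $Y$, given different values of a predictor vector $\XX$, are
strictly ordered. Fuchs and Limbach characterized it, with no continuity assumptions,
by an ordinal sum structure of the Markov product $(F_Y(Y),F_Y(Y'))$, where $Y'$ is a
conditionally independent copy of $Y$ given $\XX$. This paper gives a short,
self-contained proof of their theorem. Under complete separation, the overall rank of $Y$
is an affine function of its conditional rank. Both ranks are uniform once ties are broken
at random, and this determines the whole ordinal sum. The converse follows by counting
concordant pairs.
\end{abstract}

\section{Introduction}

A measure of directed dependence describes how predictors $\XX=(X_1,\dots,X_p)$ act on a
response $Y$, and its interpretation rests on knowing where it attains its extreme values.
We study the maximum value of one such measure. Three notions are involved.
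\begin{enumerate}
\item
The \emph{relative effect} (see \cite{brunner}) of two distributions on $\R$ is
\[
  \Psi(\PP^{Z_1},\PP^{Z_2}) := \PP(Z_1<Z_2)+\tfrac12\,\PP(Z_1=Z_2),
\]
where $Z_1$ and $Z_2$ are taken to be independent. One calls $Y$
\emph{completely separated} relative to $\XX$ if
$\Psi(\PP^{Y|\XX=\xx^*},\PP^{Y|\XX=\xx})\in\{0,1\}$ for
$\PP^\XX\otimes\PP^\XX$-almost all $(\xx,\xx^*)$ with $\xx\neq\xx^*$.

\item
The \emph{coefficient of separation} of Fuchs, Limbach and Langthaler \cite{FLL} is
\begin{equation}\label{Lambda}
  \Lambda(Y|\XX) := \frac{4}{\PP(\XX\neq\XX^*)}
  \int \Big(\Psi\big(\PP^{Y|\XX=\xx^*},\PP^{Y|\XX=\xx}\big)-\tfrac12\Big)^2
  \de(\PP^\XX\otimes\PP^\XX)(\xx,\xx^*),
\end{equation}
with $\XX^*$ an independent copy of $\XX$. For this to be defined, we assume throughout
that $\XX$ is not almost surely constant.

\item
The \emph{Markov product} of $(\XX,Y)$ is the pair $(Y,Y')$, where $Y$ and $Y'$ are
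independent and identically distributed given $\XX$; see \cite{fuchs}. It has two
coordinates whatever the number of predictors.
\end{enumerate}

Fuchs and Limbach \cite{FL} express five extreme types of directed dependence through the
Markov product. Their main result, \cite[Theorem 3.2]{FL}, concerns complete separation.
Write $F_Y$ for the distribution function of $Y$. The theorem says that $Y$ is completely
separated relative to $\XX$ exactly when $(F_Y(Y),F_Y(Y'))$ is distributed as an ordinal
sum of product distributions, with one block for each atom of $\XX$ and with the mass of
that atom as its side length.

The proof in \cite{FL} is the only earlier one known to us. It builds the blocks from the
endpoints of the conditional supports, argues that the conditional distributions are
degenerate off the atoms of $\XX$, and then computes the side lengths and the mass on the
diagonal. Its converse recovers the conditional supports by two zero-one arguments and the
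reasoning used there for perfect dependence. Both directions use an invariance property of
$\Lambda$ from \cite{FLL}.

The aim of this paper is a proof that needs no analysis of supports. It starts from a fact
that is evident for finitely many separated groups: the rank of an observation is the total
mass of the groups below its own, plus the mass of its own group times its rank within that
group. This \emph{rank identity}, Eq.~\eqref{rank} below, holds for arbitrary $\XX$ and
follows from a single integration. It gives the blocks, their lengths and the degeneracy
at once. Uniformity of ranks then gives the disjointness of the blocks and the mass on the
diagonal. For the converse we compute $\Lambda$ directly from the ordinal sum.
Table~\ref{overview} lists the correspondences.

Our tools are known, and we reprove them in Section~\ref{Sec:tools} so that the argument is
complete. The sign representation of $\Lambda$, and the fact that $\Lambda=1$ means complete
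separation, are due to \cite[Theorems 2.1 and 2.14]{FLL}. Randomized ranks are classical;
see Ferguson \cite{ferguson} and R\"uschendorf \cite{rueschendorf}. The count in the
converse is the usual computation of Kendall's tau for an ordinal sum, carried out for
ordinal sums of product copulas in, e.g., Rockel \cite[Proposition 4.3]{rockel}. Our
contribution is the derivation of the ordinal sum from the rank identity, together with
the observation that this count, which tolerates ties, proves the converse.

\begin{table}[t]
\centering
\caption{Correspondences under complete separation.}\label{overview}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
Predictor $\XX$ & Markov product $(F_Y(Y),F_Y(Y'))$ & Reference\\
\hline\hline
Atom of mass $m$ & Product distribution on a square of side $m$ & Eq.~\eqref{rank}\\
\hline
Atomless part & Lebesgue measure on the rest of the diagonal & Eq.~\eqref{diag}\\
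\hline
$\PP(\XX\neq\XX^*)$ & Concordance minus discordance probability & Eq.~\eqref{count}\\
\hline
\end{tabular}
\end{table}

\section{Sign and rank based representations}\label{Sec:tools}

We first write $\Lambda$ in terms of signs. Fix a regular conditional distribution
$\PP^{Y|\XX=\xx}$, $\xx\in\R^p$, let $(\XX^*,Y^*,Y^{*\prime})$ be an independent copy of
$(\XX,Y,Y')$, and put
\[
  S:=\sgn(Y-Y^*),\qquad S':=\sgn(Y'-Y^{*\prime}),\qquad
  s(\xx,\xx^*):=2\,\Psi\big(\PP^{Y|\XX=\xx^*},\PP^{Y|\XX=\xx}\big)-1,
\]
where $\sgn 0:=0$. The function $s$ is measurable, $|s|\le1$, and $s(\xx,\xx)=0$ by symmetry.

\begin{lemma}[Sign representation \cite{FLL}]\label{Lem:sign}
Given $(\XX,\XX^*)$, the signs $S$ and $S'$ are independent, each with mean
$s(\XX,\XX^*)$. Consequently,
\begin{equation}\label{sign}
  \PP(\XX\neq\XX^*)\,\Lambda(Y|\XX)=\E\big(s(\XX,\XX^*)^2\big)=\E(SS').
\end{equation}
\end{lemma}

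\begin{proof}
Given $(\XX,\XX^*)=(\xx,\xx^*)$, the pairs $(Y,Y^*)$ and $(Y',Y^{*\prime})$ are independent
with common distribution $\PP^{Y|\XX=\xx}\otimes\PP^{Y|\XX=\xx^*}$. Since
$2\Psi(\PP^{Z_1},\PP^{Z_2})-1=\E(\sgn(Z_2-Z_1))$ for independent $Z_1,Z_2$, the first claim
follows, and with it the second equality in \eqref{sign}. The first equality is
\eqref{Lambda}.
\end{proof}

Next we turn to ranks. For a distribution function $G$, let $G(y-)$ be its left limit at $y$
and let $G^{-1}(t):=\inf\{y: G(y)\ge t\}$ for $t\in(0,1]$.

\begin{lemma}[Randomized ranks \cite{ferguson,rueschendorf}]\label{Lem:rank}
Let $Z$ have distribution function $G$, and let $W$ be uniform on $[0,1]$ and independent
of $Z$. Then
\begin{enumerate}
\item[(i)] $(1-W)\,G(Z-)+W\,G(Z)$ is uniform on $[0,1]$;
\item[(ii)] $G(Z)>0$ and $G^{-1}(G(Z))=Z$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $Z=G^{-1}(T)$ with $T$ uniform on $(0,1)$ and independent of $W$. Then
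$G(Z-)\le T\le G(Z)$. If $G$ is continuous at $Z$, the variable in (i) equals $T$. Given
$Z=y$, for one of the countably many jump points $y$ of $G$, this variable and $T$ are both
uniform on $[G(y-),G(y)]$. This proves (i). For (ii), note that $G(Z)\ge T>0$ and
$Z=G^{-1}(T)\le G^{-1}(G(Z))\le Z$.
\end{proof}

\section{Maximum value characterizing ordinal sums}\label{Sec:main}

We use the ordinal sums of \cite{FL}, which extend those for copulas \cite{durante}. Let
$(a_k,b_k]$, $k\in N$, be at most countably many disjoint, nonempty subintervals of $[0,1]$;
the case $N=\emptyset$ is allowed. Let $F_k$ be the distribution function of a probability
measure that gives mass $1$ to $(a_k,b_k]^2$. With $\lambda$ denoting Lebesgue measure, the
\emph{ordinal sum} $(\langle(a_k,b_k],F_k\rangle)_{k\in N}$ is the distribution function
\begin{equation}\label{osum}
  F(u,v)=\sum_{k\in N}(b_k-a_k)\,F_k(u,v)
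  +\lambda\Big([0,\min\{u,v\}]\setminus\bigcup_{k\in N}(a_k,b_k]\Big),
  \qquad u,v\in[0,1].
\end{equation}
Thus mass $b_k-a_k$ is spread over the square $(a_k,b_k]^2$ according to $F_k$. The
remaining mass is the image under $t\mapsto(t,t)$ of Lebesgue measure on
$[0,1]\setminus\bigcup_k(a_k,b_k]$.

\begin{theorem}[Characterizing complete separation {\cite[Theorem 3.2]{FL}}]\label{main}
Let $U:=F_Y(Y)$, $U':=F_Y(Y')$, $m(\xx):=\PP(\XX=\xx)$ and
$M:=\{\zz\in\R^p: m(\zz)>0\}$. Each of the following conditions implies the other two.
\begin{enumerate}
\item[(a)] $\Lambda(Y|\XX)=1$.
\item[(b)] $Y$ is completely separated relative to $\XX$.
\item[(c)] The distribution function of $(U,U')$ is an ordinal sum
$(\langle(a_\zz,b_\zz],F_\zz\rangle)_{\zz\in M}$ in which every $\zz\in M$ satisfies
$b_\zz-a_\zz=m(\zz)$ and $F_\zz(u,v)=F_\zz(u,b_\zz)\,F_\zz(b_\zz,v)$ on $(a_\zz,b_\zz]^2$.
\end{enumerate}
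\end{theorem}

\begin{proof}
\emph{(a) implies (b).}
We have $s(\XX,\XX^*)^2\le\one_{\{\XX\neq\XX^*\}}$. By (a) and \eqref{sign}, the two sides
have the same mean. So they agree almost surely, which is (b).

\medskip\noindent
\emph{(b) implies (c).}
We begin with the rank identity. A sign with mean $\pm1$ is almost surely equal to its mean.
Hence (b) and Lemma~\ref{Lem:sign} give $S=s(\XX,\XX^*)\in\{-1,1\}$ almost surely on
$\{\XX\neq\XX^*\}$. Since $s(\xx,\xx)=0$, it follows that
\[
  \one_{\{Y^*\le Y\}}=\one_{\{s(\XX,\XX^*)=1\}}+\one_{\{\XX^*=\XX,\;Y^*\le Y\}}
  \qquad\text{almost surely},
\]
and likewise with $<$ in place of $\le$ on both sides. Let $a(\xx):=\PP(s(\xx,\XX^*)=1)$,
and let $G_\xx$ be the distribution function of $\PP^{Y|\XX=\xx}$. Integrating out
$(\XX^*,Y^*)$ yields, almost surely,
\begin{equation}\label{rank}
  F_Y(Y)=a(\XX)+m(\XX)\,G_\XX(Y),\qquad
  F_Y(Y-)=a(\XX)+m(\XX)\,G_\XX(Y-).
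\end{equation}
For $\zz\in M$ set $I_\zz:=(a_\zz,b_\zz]:=(a(\zz),\,a(\zz)+m(\zz)]$. This interval lies in
$[0,1]$, because $a(\zz)\le\PP(\XX^*\neq\zz)=1-m(\zz)$.

Now we break ties. Let $W$ be uniform on $[0,1]$ and independent of $(\XX,Y)$. By
\eqref{rank},
\[
  V:=(1-W)F_Y(Y-)+WF_Y(Y)=a(\XX)+m(\XX)\big[(1-W)G_\XX(Y-)+WG_\XX(Y)\big].
\]
By Lemma~\ref{Lem:rank}(i), $V$ is uniform on $[0,1]$. Given $\XX=\zz\in M$, the same lemma
applies to the bracket, so $V$ is conditionally uniform on $I_\zz$. On $\{\XX\notin M\}$ we
have $V=a(\XX)$. Splitting $\PP(V\in B)$ accordingly gives, for every Borel set
$B\subseteq[0,1]$,
\begin{equation}\label{split}
  \lambda(B)=\sum_{\zz\in M}\lambda(B\cap I_\zz)+\PP(\XX\notin M,\ a(\XX)\in B).
\end{equation}
For $B=I_\ww$, $\ww\in M$, the term $\zz=\ww$ already equals the left-hand side, so
$\lambda(I_\ww\cap I_\zz)=0$ for $\zz\neq\ww$. As the intervals are left-open and
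right-closed, they are therefore disjoint, and \eqref{split} becomes
\begin{equation}\label{diag}
  \PP(\XX\notin M,\ a(\XX)\in B)=\lambda\Big(B\setminus\bigcup_{\zz\in M}I_\zz\Big).
\end{equation}

Finally, \eqref{rank} also holds for $Y'$, since $(\XX,Y')$ is distributed as $(\XX,Y)$.
So $U=U'=a(\XX)$ almost surely on $\{\XX\notin M\}$. Given $\XX=\zz\in M$, the variables $U$
and $U'$ are independent, and they lie in $I_\zz$ almost surely by \eqref{rank} and
Lemma~\ref{Lem:rank}(ii). Their conditional joint distribution function $F_\zz$ thus
factorizes as in (c), and
\[
  \PP(U\le u,\,U'\le v)
  =\sum_{\zz\in M}m(\zz)\,F_\zz(u,v)+\PP\big(\XX\notin M,\ a(\XX)\le\min\{u,v\}\big).
\]
By \eqref{diag}, this is the ordinal sum \eqref{osum}.

\medskip\noindent
\emph{(c) implies (a).}
Let $(U^*,U^{*\prime}):=(F_Y(Y^*),F_Y(Y^{*\prime}))$, an independent copy of $(U,U')$. The
function $F_Y$ is nondecreasing and, by Lemma~\ref{Lem:rank}(ii), injective on a set of
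$\PP^Y$-measure $1$. Hence $S=\sgn(U-U^*)$ and $S'=\sgn(U'-U^{*\prime})$ almost surely.

Partition $[0,1]$ into \emph{cells}: the intervals $(a_\zz,b_\zz]$ given by (c), and the
remaining single points. By \eqref{osum}, almost surely $U$ and $U'$ share a cell, and so do
$U^*$ and $U^{*\prime}$. If these two cells differ, one lies to the left of the other, and
$SS'=1$. They are the same single point with probability $0$, as $U$ has no atoms outside
the intervals. They both equal $(a_\zz,b_\zz]$ with probability $m(\zz)^2$. Given this last
event, the two pairs are independent with distribution function $F_\zz$, which factorizes.
So $S$ and $S'$ are then independent and symmetric, and $SS'$ has conditional mean $0$.
Altogether,
\begin{equation}\label{count}
  \E(SS')=1-\sum_{\zz\in M}m(\zz)^2=\PP(\XX\neq\XX^*),
\end{equation}
and \eqref{sign} gives $\Lambda(Y|\XX)=1$.
\end{proof}

Two examples illustrate the proof. The first shows why ties are broken at random, and the
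second shows a difficulty that the count \eqref{count} avoids.

\begin{example}[A conditional support need not span its block]
Let $X$ have mass $1/2$ at the point $2$ and density $1/4$ on $[0,1)\cup(3,4]$. Let $Y=X$ if
$X\neq2$, and let $Y$ be uniform on $\{1,3\}$ given $X=2$. Then $Y$ is completely separated
relative to $X$, with $a(x)=x/4$ on $[0,1)\cup(3,4]$, $a(2)=1/4$ and $I_2=(1/4,3/4]$. Given
$X=2$, the rank $U$ takes only the values $1/2$ and $3/4$, whereas the randomized rank $V$
fills $I_2$ uniformly.
\end{example}

\begin{example}[The ordinal sum need not match blocks with atoms]
Let $X$ be uniform on $\{0,1\}$, and let $Y$ be uniform on $[z,z+1]$ given $X=z$. Then
$(U,U')$ is uniform on $(0,1/2]^2\cup(1/2,1]^2$. Condition (c) holds with
$(a_0,b_0]=(1/2,1]$ and $(a_1,b_1]=(0,1/2]$, although $\PP(U\in(a_z,b_z]\mid X=z)=0$ for
both values of $z$. A proof of the converse that passes through
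$\PP(U\in(a_z,b_z]\mid X=z)=1$, as in \cite{FL}, therefore has to relabel the blocks first.
The count \eqref{count} does not depend on the labels.
\end{example}

The rank identity also locates the block of each atom and describes $Y$ off the atoms. The
last assertion below recovers \cite[Theorem 2.11(iii)]{FLL}; compare
\cite[Corollary 3.5]{FL}.

\begin{corollary}[Locating the blocks]
Let $Y$ be completely separated relative to $\XX$, and let $a$ and $I_\zz$ be as in the
proof of Theorem~\ref{main}.
\begin{enumerate}
\item[(i)] For $\zz\in M$, the midpoint of $I_\zz$ is the relative effect
$\Psi(\PP^Y,\PP^{Y|\XX=\zz})$.
\item[(ii)] $Y=F_Y^{-1}(a(\XX))$ almost surely on $\{\XX\notin M\}$.
\end{enumerate}
In particular, if $\XX$ has no atoms, then $Y$ is almost surely a measurable function of
$\XX$, and $F_Y$ is continuous.
\end{corollary}

\begin{proof}
Both quantities in (i) equal $\E(V\mid\XX=\zz)$. Assertion (ii) follows from \eqref{rank}
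and Lemma~\ref{Lem:rank}(ii). If $M=\emptyset$, then $U$ is uniform by
Theorem~\ref{main}(c), so $Y$ has no atoms.
\end{proof}

\end{document}
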